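# Lower Bounds for Certifying Bounded Leakage in Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of Pettai and Laud bounds the leakage of a workflow from declarations about its components. We show that any improvement of it meets obstacles already at a weak goal: returning a finite bound whenever one exists. The goal can be reached in polynomial time for sensitivity-less differential-privacy and mutual-information declarations, provided that every nonzero mutual-information declaration covers all inputs of its component. Without that proviso, it is PSPACE-hard to distinguish a worst-case leakage of at most $\epsilon$ bits from an unbounded one, and $4n+1$ declared bits can allow a finite leakage of $\Theta(2^n)$ bits. We give matching upper bounds for binary linear implementations of the two component types that we use, when nonzero declarations are at least one bit. Nonlinear implementations can leak unboundedly more. We construct workflows with $3k$ components whose leakage is unbounded, but is at most 32 bits if no wire is longer than $2^{2^k}$ bits.

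## 1 Introduction

A privacy analyst often knows the tasks of a business process only through their guarantees. Pettai and Laud [16] formalized this situation. Each component of a workflow declares how much information can flow from some subsets of its inputs to some subsets of its outputs. A maximum-flow computation turns these declarations into a bound on the mutual information between the secret and the observed wires.

That computation keeps only one number per component. It is shown in [16] to be tight for repeated runs, when these numbers are exact and the components may be wrapped in encoders and decoders. The wrapped components need not respect the remaining declarations. The best possible output of an analysis is instead $L(W)$, the supremum of the leakage over all implementations that respect *all* declarations of the workflow $W$. We ask how close an analysis can come to it.

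As an example, let a record number $x$ be secret-shared twice, into $(a^0,a^1)$ and $(b^0,b^1)$. A consistency check reads the four shares. It is declared to reveal at most one bit beyond $(a^0,b^0)$, and likewise beyond $(a^1,b^0)$ and beyond $(a^0,b^1)$. The adversary sees its output and the fourth pair $(a^1,b^1)$. We will see that every binary linear implementation leaks at most 12 bits. Yet one nonlinear implementation reveals all of $x$ with probability $1/4$, however long $x$ is.

Section 2 discusses earlier work, and Sects. 3 and 4 fix the model. In Sect. 5, we decide whether $L(W)$ is finite when nonzero mutual-information declarations cover all inputs of their components. Section 6 introduces the two component types, sharers and comparators, that are used in our four main results:

- Distinguishing $L(W)\le\epsilon$ from $L(W)=\infty$ is PSPACE-hard (Sect. 7).
- A finite $L(W)$ can be exponentially larger than the sum $\sigma$ of all declared numbers (Sect. 8).
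- With $n$ sharers, and comparators declaring at least one bit, the leakage of binary linear implementations is either unbounded or at most $2^n\sigma$. The factor $2^n$ is optimal, and deciding between the cases is PSPACE-complete (Sect. 9).
- An unbounded leakage can stay below a constant until the wires are doubly exponentially long (Sect. 10).

Section 11 states what remains open.

## 2 Related Work

The closest work is [16], whose model we use. We know of no earlier lower bound for deciding whether its declarations imply a finite leakage. Compositional bounds for other leakage measures are given in [10]. When the program itself is the input, bounding its Shannon leakage is PSPACE-hard for Boolean programs with loops [18], while the growth of the leakage of a deterministic finite-state system can be classified in polynomial time [14]. Our workflows have no loops, and the difficulty comes from not knowing the code. In secure network coding with restricted wiretap sets, the cut-set bound is not tight and the capacity is NP-hard to compute [7]. That result concerns the value of a capacity that is always finite.

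Boundedness resembles the approximate implication of conditional independence statements [11]. For arbitrary statements, exact implication is undecidable [12]. Chen [4] shows that the best constant in an approximate implication is uncomputable, by a construction that, like our Sect. 8, uses masks and repeated doubling. These reductions require certain variables to be recoverable from others. Declarations only limit what a component may reveal, so the reductions do not apply directly.

We borrow several tools. The equality test of Lemma 2 generalizes Example 5 of Cuff and Yu [6], who used it to show that mutual information lacks group privacy. The backward pass of Sect. 5 follows the propagation of probes in the verification of masking [1]. In Sect. 10, we share a unit vector as in private information retrieval [5], and we use the copy method of Zhang and Yeung [19] in the iterated form due to Matúš [13]. The resulting inequality is essentially conditional in the sense of Kaced and Romashchenko [9].

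## 3 Workflows

**Definition 1.** A *workflow* $W$ is a finite acyclic network of components and wires. A component $M$ reads a set $\mathcal I_M$ of wires and writes a set $\mathcal O_M$. Each wire is either a global input or is written by exactly one component, and it may have any number of readers. The set of global inputs is $S$, and a set $T$ of wires is *observed*. Each component has a list of *declarations* of the following forms, where $A\subseteq\mathcal I_M$ and $C\subseteq\mathcal O_M$:

- $\mathsf{mi}(A,C,q)$: for every fixed value of $\mathcal I_M\setminus A$ and every distribution of $A$, we have $I(A;C)\le q$ bits.
- $\mathsf{dp}(A,C,\varepsilon)$: changing only the inputs in $A$ changes the probability of each value of $C$ by a factor of at most $e^\varepsilon$.

Declared numbers are nonnegative rationals written in binary. All global inputs are sensitive, because the non-sensitive inputs of [16] are constants and can be dropped. We omit the optional sensitivity and wire-size declarations of [16]. Our lower bounds therefore hold for its full language as well.

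**Definition 2.** An *implementation* of $W$ consists of a finite alphabet for each wire, a distribution of $S$, and a channel for each component that satisfies its declarations. Components use independent randomness. The *leakage* of the implementation is $I(S;T)$, and $L(W)$ is the supremum of the leakage over all implementations.

An analysis is *sound* if its output on every $W$ is at least $L(W)$.

## 4 Information Flow

A set of wires also denotes the tuple of their values in a run. Fix a topological order of the components. The *past* $\Pi_M$ of $M$ consists of $S$ and the outputs of all earlier components. For an output $w$ of $M$, we write $\Pi_w=\Pi_M$. We need three standard facts.

**Lemma 1.** *Let $G_1$ and $G_2$ be functions of a random variable $P$, and let $G_0$ be a function of each of them.*

*(a) For every random variable $C$, $\;I(C;P|G_1)\le I(C;P|G_0)$.*

*(b) For every random variable $C$, $\;I(C;P|G_0)\le I(C;P|G_1)+I(C;P|G_2)+I(G_1;G_2|G_0)$.*

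*(c) If $M$ declares $\mathsf{mi}(A,C,q)$, then $I(C;\Pi_M\,|\,\mathcal I_M\setminus A)\le q$.*

*Proof.* The chain rule gives $I(C;P|G_0)=I(C;G_1|G_0)+I(C;P|G_1)$, which proves (a). It also proves (b), because

$$I(C;G_1|G_0)\le I(C,G_2;G_1|G_0)=I(G_1;G_2|G_0)+I(C;G_1|G_2)$$

and $I(C;G_1|G_2)\le I(C;P|G_2)$. In (c), $C$ is independent of $\Pi_M$ given $\mathcal I_M$. So the left side equals $I(C;A\,|\,\mathcal I_M\setminus A)$, which is an average of terms bounded by $q$. □

## 5 A Backward Analysis

For a nonempty $C\subseteq\mathcal O_M$, a declaration on $(A,C')$ *applies* to $C$ if $C\subseteq C'$. Let $\mathrm{need}_M(C)$ be the set of inputs of $M$ that lie in the set $A$ of no applicable declaration, and put $\mathrm{need}_M(\emptyset)=\emptyset$. The *backward pass* starts with $R=T$ and visits the components in reverse order. At $M$, it adds $\mathrm{need}_M(R\cap\mathcal O_M)$ to $R$.

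**Proposition 1.** *Suppose that every declaration $\mathsf{mi}(A,C,q)$ with $q>0$ has $A=\mathcal I_M$. Then $L(W)<\infty$ iff the backward pass ends with $R\cap S=\emptyset$.*

*Proof.* Suppose that $R\cap S=\emptyset$, and let $C_M=R\cap\mathcal O_M$. By the chain rule and Lemma 1(a),

$$I(S;T)\le\sum_M I(S;C_M\,|\,R\cap\Pi_M)\le\sum_M I\big(C_M;\Pi_M\,|\,\mathrm{need}_M(C_M)\big).$$

Consider a term with $C_M\ne\emptyset$. If some $\mathsf{mi}$ declaration with $q>0$ applies, then the term is at most $q$. Otherwise all applicable declarations can be read as $\mathsf{dp}$ declarations, since $\mathsf{mi}(A,C,0)$ is equivalent to $\mathsf{dp}(A,C,0)$. Let $\varepsilon$ be the sum of their parameters. Changing the inputs outside $\mathrm{need}_M(C_M)$, one declaration at a time, changes probabilities by a factor of at most $e^\varepsilon$. So the term is at most $\varepsilon\log_2e$.

Now suppose that $R$ meets $S$. For each input $w$ of $M$, the family $\{C: w\in\mathrm{need}_M(C)\}$ is closed upwards and does not contain $\emptyset$. Let $M$ share each $w$ independently among its outputs, by a perfect scheme with this access structure [8]. For a declaration on $(A,C)$, the distribution of $C$ then does not depend on $A$, so the declaration holds. By induction along the backward pass, $T$ determines all of $R$. This includes a global input, whose entropy can be arbitrarily large. □

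For instance, share $x$ in two, observe one share, and observe the other through a component declared to leak one bit. The maximum flow of [16] is infinite here, whereas the proof gives the bound 1.

## 6 Component Types

From now on, workflows have a single global input $x$ and use only the following two types.

### 6.1 Sharer

A *sharer* reads a set $U$ and writes two *shares* $a^0,a^1$. It declares $\mathsf{mi}(U,\{a^b\},0)$ for $b=0,1$. By Lemma 1(c), each share alone is independent of the past of the sharer.

### 6.2 Comparator

The *comparator* $c=[B_1,\dots,B_r]_q$ reads the union $\mathcal I$ of its *sides* $B_k$ and writes one wire $c$. It declares $\mathsf{mi}(\mathcal I\setminus B_k,\{c\},q)$ for each side $B_k\ne\mathcal I$. Thus

$$I(c;\Pi_c|B_k)\le q\qquad\text{for every }k.\tag{1}$$

**Lemma 2.** *Let $g_k$ be any function of the values on $B_k$. Let $c$ be the common value of $g_1,\dots,g_r$ if they all agree, and $\bot$ otherwise. This implements the comparator if $q\ge1$. If $q<1$, then it does so after $c$ is replaced by $\bot$ with probability $1-q$.*

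*Proof.* When $B_k$ is fixed, $c$ takes at most two values, so it carries at most one bit. The independent erasure reduces this to at most $q$ bits. □

## 7 Hardness of Boundedness

### 7.1 Ladders

A *ladder* begins with $n$ sharers. Put $P_0=\{x\}$. Sharer $i$ reads $P_{i-1}$ and writes $a_i^0,a_i^1$, and $P_i=P_{i-1}\cup\{a_i^0,a_i^1\}$. The sharers are followed by comparators of the form

$$c=[B_1,\dots,B_r,P_i]_q,\qquad r\ge1,$$

where each $B_k$ consists of shares and outputs of earlier comparators. The number $q$ may vary between comparators. We call $i$ the *level* of $c$, and also of $a_i^0$ and $a_i^1$.

For $u\in\{0,1\}^i$, let $F_u=(a_1^{u_1},\dots,a_i^{u_i})$. Each share is independent of its past, so the chain rule gives

$$I(F_v;P_i|F_u)=0\qquad\text{whenever }v\in\{0,1\}^n\text{ extends }u.\tag{2}$$

We assign a set $K(w)\subseteq\{0,1\}^n$ and an error $e(w)$ to each wire $w\ne x$. The intention is that $w$ reveals little beyond $F_v$ when $v\in K(w)$.

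- For a share, $K(a_i^b)=\{v:v_i=b\}$ and $e(a_i^b)=0$.
- For a set of wires, $K(B)=\bigcap_{w\in B}K(w)$ and $e(B)=\sum_{w\in B}e(w)$. In particular, $K(\emptyset)=\{0,1\}^n$.
- For $c$ as above, $K(c)$ consists of the strings that agree in their first $i$ bits with some element of $\bigcup_kK(B_k)$. We put $e(c)=q$ if some $B_k$ is empty, and $e(c)=2q+\max_ke(B_k)$ otherwise.

**Lemma 3.** *If a ladder $W$ has $x\notin T$ and $K(T)\ne\emptyset$, then $L(W)\le e(T)$.*

*Proof.* We show by induction that every comparator satisfies

$$I(c;\Pi_c|F_v)\le e(c)\qquad\text{for all }v\in K(c).\tag{3}$$

First note that if (3) holds for the comparator outputs $c_1,c_2,\dots$ in a set $B$, listed in topological order, then

$$I(B;P_n|F_v)\le e(B)\qquad\text{for all }v\in K(B).\tag{4}$$

Indeed, the shares in $B$ are part of $F_v$. So the left side equals $\sum_jI(c_j;P_n|F_v,c_1,\dots,c_{j-1})$, and by Lemma 1(a) the $j$-th term is at most $e(c_j)$.

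Now let $c$ have level $i$, and let $v\in K(c)$. If some $B_k$ is empty, then (3) follows from (1) and Lemma 1(a). Otherwise let $u$ be the first $i$ bits of $v$, and choose $k$ and $v'\in K(B_k)$ extending $u$. Apply Lemma 1(b) to $P=\Pi_c$, with $G_1=(B_k,F_{v'})$, $G_2=P_i$ and $G_0=F_u$. The first two terms are each at most $q$, by (1) and Lemma 1(a). By (2) and (4), the third is

$$I(F_{v'};P_i|F_u)+I(B_k;P_i|F_{v'})\le e(B_k).$$

Hence $I(c;\Pi_c|F_u)\le e(c)$, and Lemma 1(a) gives (3).

Finally, take $v\in K(T)$. By (2) with $i=0$ and by (4), we get $I(x;T)\le I(x;F_v)+I(x;T|F_v)\le e(T)$. □

### 7.2 The Reduction

**Theorem 1.** *For every rational $0<\epsilon\le1$, it is PSPACE-hard to distinguish $L(W)\le\epsilon$ from $L(W)=\infty$, even for workflows of sharers and comparators.*

*Proof.* We reduce from the truth of $\Phi=Q_1z_1\dots Q_nz_n\,\varphi$ with $\varphi$ in conjunctive normal form, which is PSPACE-complete [17]. We build a ladder whose comparators all have the same $q\le1$, chosen below.

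*Literals.* For each literal "$z_j=b$", start with $w_j=a_j^b$ and put

$$w_i=[\{w_{i-1},a_i^0\},\{w_{i-1},a_i^1\},P_i]_q\qquad(j<i\le n).$$

Then $K(w_i)=\{v:v_j=b\}$ for all $i$. We call $w_n$ the wire of the literal.

*Clauses.* For a clause whose literals have the wires $w,w',\dots$, add $[\{w\},\{w'\},\dots,P_n]_q$. Let $T_n$ be the set of all clause outputs. Then $K(T_n)$ is the set of satisfying assignments of $\varphi$.

*Quantifiers.* For $i=n,\dots,1$, put

$$T_{i-1}=\begin{cases}\{\,[T_i,P_{i-1}]_q\,\}&\text{if }Q_i=\exists,\\[2pt]\{\,[T_i\cup\{a_i^b\},P_{i-1}]_q\;:\;b=0,1\,\}&\text{if }Q_i=\forall.\end{cases}\tag{5}$$

By induction, $v\in K(T_i)$ iff $Q_{i+1}z_{i+1}\dots Q_nz_n\,\varphi(v_1,\dots,v_i,z_{i+1},\dots,z_n)$ is true. The observed set is $T=T_0$. Let $m$ be the number of comparators and take $q=\epsilon2^{-m-1}$. The construction takes polynomial time.

Suppose that $\Phi$ is true. Then $K(T)\ne\emptyset$. By induction, the $j$-th comparator has error at most $2^jq$. Lemma 3 gives $L(W)\le2^{m+1}q=\epsilon$.

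Suppose that $\Phi$ is false. Let $x$ be uniform in $\mathbb F_2^N$. We define a *piece* $x_u\in\mathbb F_2^N$ for each string $u$ of length at most $n$. The piece of the empty string is $x$. Sharer $i$ splits each piece with $|u|=i-1$, independently and uniformly, as

$$x_u=x_{u0}+x_{u1}.$$

It writes all the pieces $x_{u\bar b}$ on $a_i^b$, where $\bar b=1-b$. Each share is uniform whatever the input is, so the declarations of the sharer hold.

For a wire $w$ of level $i$, membership in $K(w)$ depends only on the first $i$ bits. We make $w$ carry the list

$$\big(x_u\;:\;u\in\{0,1\}^i,\ u\notin K(w)\big).$$

The shares already do so. Every side of a comparator $c$ can compute the list for $c$ from the lists on its own wires:

- The side $P_i$ contains all pieces with $|u|=i$.
- For a literal, $w_{i-1}$ carries the parent $x_u$ of each required piece. Either share $a_i^b$ carries one of $x_{u0},x_{u1}$, and so gives both.
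- For a clause, a string outside $K(c)$ is outside $K(w)$ for each of its literal wires $w$.
- For a quantifier with first side $B$, $u\notin K(c)$ implies $u0,u1\notin K(B)$. Each of $x_{u0},x_{u1}$ is then on some wire of $B$, and their sum is $x_u$.

Implement each comparator by Lemma 2 with these functions, letting a function return $\bot$ if it reads $\bot$. Every wire then carries its list or $\bot$, and only the erasures determine which. Since $K(T)=\emptyset$ and the wires of $T$ have level 0, one of them has $K(w)=\emptyset$. Its list is $x$ itself. Thus $I(x;T)\ge q^mN$, and $N$ is arbitrary. □

Unless P = PSPACE, every sound polynomial-time analysis therefore returns $\infty$ on some workflows that leak at most $\epsilon$ bits.

Declaring wire sizes in binary does not remove the difficulty. Given an integer $\lambda$, take $N=\lceil\lambda q^{-m}\rceil$ and bound every wire by $2^nN+1$ bits. The two cases become $L(W)\le\epsilon$ and $L(W)\ge\lambda$, and the description has length polynomial in $|\Phi|+\log\lambda$.

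## 8 Exponential Leakage

The errors in Lemma 3 double at each universal quantifier. The leakage itself can double as well.

**Theorem 2.** *For all integers $n,p\ge1$, there is a workflow $W$ with $n$ sharers and $2n+1$ comparators, whose declared numbers sum to $p+4n$, such that*

$$2^np\le L(W)\le2^n(p+4).$$

*Proof.* Take a ladder with $T_n=\{[\emptyset,P_n]_p\}$. This component just declares that it leaks at most $p$ bits about all its inputs. Define $T_{n-1},\dots,T_0$ by the universal case of (5) with $q=1$, and observe $T_0$.

Every $K(T_i)$ equals $\{0,1\}^n$. Also $e(T_n)=p$ and $e(T_{i-1})+4=2(e(T_i)+4)$. Lemma 3 gives the upper bound.

For the lower bound, let $x$ consist of $2^n$ independent uniform blocks $x[v]$ of $p$ bits, indexed by $v\in\{0,1\}^n$. The sharers form the pieces $x_u$ as in Theorem 1. For $s\in\{0,1\}^{n-i}$, define the block

$$\beta_s=\sum_{u\in\{0,1\}^i}x_u[us].$$

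We make $T_i$ carry all $\beta_s$ with $|s|=n-i$. For $T_n$, this is a single block of $p$ bits, as its declaration allows.

The comparator $[T_i\cup\{a_i^b\},P_{i-1}]_1$ outputs the blocks $\beta_{bs}$ for all $s\in\{0,1\}^{n-i}$. Its second side computes them from the definition. Its first side computes them as

$$\beta_{bs}=\beta_s+\sum_{u\in\{0,1\}^{i-1}}\big(x_{u\bar b}[ubs]+x_{u\bar b}[u\bar bs]\big).$$

This identity follows from $x_u=x_{ub}+x_{u\bar b}$, and all pieces in the sum are on $a_i^b$. So Lemma 2 applies. In the end, $T_0$ carries $\beta_v=x[v]$ for every $v$, which is the whole secret. □

For $p=1$, a sound bound formed by adding declared numbers needs at least $2^n$ terms, although there are only $4n+1$ nonzero declarations. A cut counts each declaration at most once. So for large $n$, no rule for choosing cuts can give a sound finite bound here.

## 9 Completeness for Linear Implementations

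Call an implementation *linear* if, in its run, all wire values are $\mathbb F_2$-linear functions of one uniformly random bit vector. Components may behave arbitrarily on inputs that never occur, subject to their declarations. Let $L_{\rm lin}(W)$ be the supremum of the leakage over linear implementations. The implementation in Theorem 2 is linear, and so is the one in Theorem 1 when $q=1$.

The following analysis processes the components in topological order. It maintains a vector space $V$ over $\mathbb F_2$ and a subspace $V_w$ for each wire. We write $V_B=\sum_{w\in B}V_w$.

1. Start with $V=V_x=\langle v_0\rangle$, of dimension 1.
2. At a sharer reading $U$, replace $V$ by $V\oplus V$, keeping the old vectors in the first summand. With $\kappa(y)=(0,y)$, put $V_{a^0}=\kappa(V_U)$ and $V_{a^1}=(1+\kappa)(V_U)$.
3. At a comparator $c=[B_1,\dots,B_r]_q$, put $V_c=\bigcap_kV_{B_k}$.

**Theorem 3.** *Let $W$ consist of $n$ sharers and of comparators with $q\ge1$, and let $\sigma$ be the sum of its declared numbers. If $v_0\in V_T$, then $L_{\rm lin}(W)=\infty$. Otherwise $L_{\rm lin}(W)\le2^n\sigma$. The factor $2^n$ cannot be lowered for any $n\ge1$, and deciding which case holds is PSPACE-complete.*

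*Proof.* Suppose that $v_0\in V_T$. Let $x$ be uniform in $\mathbb F_2^N$. We let each wire $w$ carry the restriction to $V_w$ of a common linear map $\rho$ into $\mathbb F_2^N$, with $\rho(v_0)=x$. A sharer extends $\rho$ by choosing it uniformly on $\kappa(V_U)$, which makes each share uniform. Every side of a comparator determines $\rho$ on $V_c$, so Lemma 2 applies. Then $T$ determines $x$, for arbitrary $N$.

Suppose that $v_0\notin V_T$, and take any linear implementation. For a set $B$ of wires, let $E_B$ be the space of linear functionals of the underlying random vector that $B$ determines. Then $H(B)=\dim E_B$, and hence

$$I(C;\Pi|B)=\dim(E_C\cap E_\Pi)-\dim(E_C\cap E_B)\qquad\text{for }B\subseteq\Pi.\tag{6}$$

Put $X=E_x$. Component by component, we construct a subspace $X_0\subseteq X$ and a linear map $\theta$ from the sum of the spaces $E_w$ into $V\otimes X$, such that

$$\theta(\xi)=v_0\otimes\xi\ \ (\xi\in X),\qquad\theta(E_w)\subseteq V_w\otimes X+V\otimes X_0.\tag{7}$$

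Initially $X_0=0$. Let $\Pi$ be the past of the next component, so that $\theta$ is defined on $E_\Pi$.

First consider a sharer reading $U$. By (6), both $E_{a^0}$ and $E_{a^1}$ meet $E_\Pi$ trivially, and $(E_{a^0}+E_{a^1})\cap E_\Pi\subseteq E_U$. So each $\alpha\in E_{a^0}\cap(E_{a^1}+E_\Pi)$ has a unique $d(\alpha)\in E_\Pi$ with $\alpha+d(\alpha)\in E_{a^1}$, and this $d(\alpha)$ lies in $E_U$. Extend $d$ to a linear map $E_{a^0}\to E_U$, and define

$$\theta(\alpha)=(\kappa\otimes1)\,\theta(d(\alpha))\qquad(\alpha\in E_{a^0}).$$

This extends $\theta$ to $E_\Pi\oplus E_{a^0}$ and gives (7) for $a^0$. An element of $E_{a^1}$ in this space has the form $\alpha+d(\alpha)$, so its image is $((1+\kappa)\otimes1)\,\theta(d(\alpha))$. Map a complement of these elements in $E_{a^1}$ to zero. Then (7) holds for $a^1$ too, and $X_0$ is unchanged.

Next consider a comparator $c$ whose declared numbers sum to $\sigma_c$. Let $D=E_c\cap E_\Pi$ and $D'=E_c\cap\bigcap_kE_{B_k}$. By (1) and (6), the codimension of $D'$ in $D$ is at most $\sigma_c$, since a side containing all inputs contributes nothing. Passing to $V\otimes(X/X_0)$ shows that

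$$\theta(D')\subseteq\bigcap_k\big(V_{B_k}\otimes X+V\otimes X_0\big)=V_c\otimes X+V\otimes X_0.$$

Since $\dim V\le2^n$, any single element of $V\otimes X$ lies in $V\otimes X'$ for some $X'$ of dimension at most $2^n$. Enlarge $X_0$ by such a space for the image of each basis vector of a complement of $D'$ in $D$. Map a complement of $D$ in $E_c$ to zero. Then (7) holds for $c$, and $\dim X_0$ has grown by at most $2^n\sigma_c$.

At the end, let $\xi\in X\cap E_T$. By (7), $v_0\otimes\xi\in V_T\otimes X+V\otimes X_0$. Apply to the first factor a functional that vanishes on $V_T$ and maps $v_0$ to 1. This gives $\xi\in X_0$. Therefore $I(x;T)=\dim(X\cap E_T)\le2^n\sigma$.

Letting $p\to\infty$ in Theorem 2 shows that the factor is optimal. The reduction of Theorem 1 with $q=1$ gives PSPACE-hardness.

For membership in PSPACE, note that the analysis takes polynomially many sums and intersections of subspaces of $\mathbb F_2^{2^n}$. Ranks, bases and null spaces over $\mathbb F_2$ have uniform circuits of polynomial size and polylogarithmic depth [3, 15]. The whole analysis thus has uniform circuits of exponential size and polynomial depth, and these can be evaluated in polynomial space [2]. □

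## 10 A Nonlinear Example

Let $W_0$ have no components and $T=\{x\}$. In $W_k$, two sharers read $x$ and write $(a^0,a^1)$ and $(b^0,b^1)$. The share $a^0$ is the input of a copy of $W_{k-1}$. Let $A$ be the set of wires that this copy designates as observed. We add

$$c=[A\cup\{b^0\},\ \{a^1,b^0\},\ A\cup\{b^1\}]_1,$$

and the observed set of $W_k$ is only $T=\{c,a^1,b^1\}$. Thus $W_k$ has $3k$ components, and $W_1$ is the example from Sect. 1.

For $W_1$, the analysis of Sect. 9 assigns the vectors $y,\ y+v_0,\ y',\ y'+v_0$ to the four shares, where $v_0,y,y'$ are independent. Then

$$V_c=\langle y,y'\rangle\cap\langle y+v_0,y'\rangle\cap\langle y,y'+v_0\rangle=0.$$

So $v_0\notin V_T$, and $L_{\rm lin}(W_1)\le2^2\cdot3=12$. For arbitrary implementations, we have a weaker bound.

**Lemma 4.** *Let $\Omega=(x,A^0,A^1,B^0,B^1)$ and $C$ be finite random variables, and let $q>0$. Suppose that*

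- *each of $A^0,A^1,B^0,B^1$ is independent of $x$,*
- *$(A^0,A^1)$ and $(B^0,B^1)$ are independent given $x$, and*
- *$I(C;\Omega|A^i,B^j)\le q$ for $(i,j)\ne(1,1)$.*

*Then $I(x;C,A^1,B^1)\le4q+\sqrt{8qJ}$, where $J=I(A^0;A^1)$.*

*Proof.* Let $P=(x,A^0,A^1)$ and $Y=(C,B^0)$. Each $B^j$ is independent of $P$, so

$$I(Y;P|A^i)=I(C;P|A^i,B^0)\le q\qquad(i=0,1).$$

Let $Y_1,Y_2,\dots$ each have the same joint distribution with $P$ as $Y$ has. Given $P$, let them be independent of each other and of $(\Omega,C)$. Put $Z_t=(Y_1,\dots,Y_t)$. By this conditional independence,

$$I(x;A^i,Z_t)=I(x;Z_t|A^i)\le I(Z_t;P|A^i)\le tq.\tag{8}$$

Fix $s\ge1$. Lemma 1(b) with constant $G_0$ gives $I(Z_s;P)\le2sq+J$. Also $I(Z_s;P)=\sum_{t<s}I(Y;P|Z_t)$. Hence some $t<s$ satisfies, with $Z=Z_t$,

$$I(C;P|Z,B^0)\le I(Y;P|Z)\le2q+J/s.$$

Write $f(G)=I(C;\Omega,Z\,|\,G)$. Since $Z$ is independent of $C$ given $\Omega$, we have $f(A^i,B^j)\le q$ for $(i,j)\ne(1,1)$. Therefore

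$$f(Z,B^0)=I(C;P|Z,B^0)+f(P,Z,B^0)\le3q+J/s.$$

Apply Lemma 1(b) with $G_1=(Z,B^0,B^1)$, $G_2=(Z,A^0,B^1)$ and $G_0=(Z,B^1)$. The pair $(B^0,B^1)$ is independent of $(P,Z)$ given $x$, so by (8),

$$I(G_1;G_2|G_0)\le I(B^0,B^1;A^0,Z)\le I(x;A^0,Z)\le tq.$$

It follows that $f(Z,B^1)\le(4+t)q+J/s$. Finally, $B^1$ is independent of $(P,Z)$, so (8) gives

$$I(x;C,A^1,B^1)\le I(x;A^1,B^1,Z)+f(Z,B^1)\le(4+2t)q+J/s.$$

Choose $s=\lfloor\sqrt{J/(2q)}\rfloor+1$. Then $2tq$ and $J/s$ are both at most $\sqrt{2qJ}$. □

**Theorem 4.** *For every $k\ge1$, we have $L(W_k)=\infty$. However, an implementation of $W_k$ in which every wire has entropy at most $N\ge1$ leaks at most $16N^{1/2^k}$ bits.*

*Proof.* We prove the upper bound by induction. It is trivial for $W_0$. In $W_k$, the set $A$ is computed from $a^0$ with independent randomness. So Lemma 4 applies with $A^0=A$, $A^1=a^1$, $B^j=b^j$, $C=c$ and $q=1$. By data processing, $J\le I(a^0;A)$, which is the leakage of an implementation of $W_{k-1}$. Hence

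$$I(x;T)\le4+\sqrt{128}\,N^{1/2^k}\le16N^{1/2^k}.$$

For unboundedness, we prove the following claim by induction. For every finite alphabet $\mathcal X$ of the secret, there are channels for $W_k$ and a decoder reading $T$ such that, for each $x\in\mathcal X$, the decoder returns $x$ with probability exactly $4^{-k}$ and $\bot$ otherwise. A uniform secret then leaks at least $4^{-k}\log_2|\mathcal X|$ bits. The claim is trivial for $k=0$.

Let $\delta_x\in\mathbb F_2^{\mathcal X}$ be the unit vector at $x$. The sharers choose $a^0$ and $b^0$ uniformly in $\mathbb F_2^{\mathcal X}$ and set

$$a^1=a^0+\delta_x,\qquad b^1=b^0+\delta_x.$$

Use the claim for $W_{k-1}$ with the alphabet $\mathbb F_2^{\mathcal X}$, and let $\hat a\in\{a^0,\bot\}$ be the value decoded from $A$. Implement $c$ by Lemma 2 with the three coordinatewise products

$$\hat a\cdot b^0,\qquad a^1\cdot b^0,\qquad\hat a\cdot b^1,$$

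where a product involving $\bot$ is $\bot$.

If $\hat a=\bot$, then $c=\bot$. If $\hat a=a^0$, then the products agree outside coordinate $x$, and they agree there iff $a^0[x]=b^0[x]=0$. So $c\ne\bot$ with probability exactly $4^{-(k-1)}\cdot\frac14$. In that case $c+a^1\cdot b^1=\delta_x$, from which the decoder reads off $x$. □

For example, $W_6$ has 18 components and admits no finite leakage bound. Yet it leaks at most 32 bits if no wire is longer than $2^{64}$ bits.

## 11 Conclusion

Within the language of Definition 1, the obstacle to deciding boundedness efficiently is the nonzero mutual-information declaration on a proper subset of the inputs. Without such declarations, a backward pass suffices. With them, the problem is PSPACE-hard, a finite bound may have to be exponentially large, and an unbounded leak may be invisible to all linear implementations or to all implementations of feasible size.

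The matching upper bounds of Theorem 3 cover only linear implementations of sharers and comparators. We do not know whether boundedness is decidable for arbitrary implementations. We have also not determined the worst-case leakage of $W_1$ with $N$-bit wires, which lies between $\Omega(\log N)$ and $O(\sqrt N)$.
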